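# Common Contracts with Fixed-Degree Polynomial Costs: Hardness and a Sublogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal offers one contract to $n$ agents, each of whom produces a reward in $[0,1]$ at a cost of her own. Xiao, Wang, Chen, Tang and Yang gave an $O(\log n)$-approximation for this problem. We ask how far that ratio can be improved when the costs are polynomials of fixed degree.

For increasing polynomials of degree five, we show that approximation within any constant is NP-hard. Moreover, there is a constant $\gamma>0$ such that no quasi-polynomial-time algorithm achieves ratio $(\log n)^\gamma$, unless NP has quasi-polynomial-time algorithms. In the other direction, for every fixed degree $d$ we give a polynomial-time $O((\log n)^{1-1/(d+6)})$-approximation. Thus, unless NP has quasi-polynomial-time algorithms, the best exponent of $\log n$ lies strictly between $0$ and $1$ for every fixed $d\ge5$.

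## 1 Introduction

Contract theory asks how a principal should pay for work done by self-interested agents. Often she must announce one payment rule for everybody. A firm, for example, may publish a single bonus schedule for its whole sales force. A bonus meant for one employee is then available to all the others, and it can draw them away from more profitable work.

Xiao et al. [1] studied the computation of such a *common contract*. They proved strong NP-completeness for finitely many actions and gave an exact algorithm for costs with increasing differences. For agents who choose a real reward in $[0,1]$, they showed that a contract $t(x)=\max\{0,x-y\}$ is an $O(\log n)$-approximation.

Their hardness proof for real actions uses step functions with an unbounded number of steps. Economic models usually describe a cost by a few parameters, such as the coefficients of a low-degree polynomial. Two such curves cross only a few times, so one might hope for a constant ratio or an approximation scheme. We show that bounded degree does allow a better ratio than $\log n$, but not a constant one unless $\mathrm P=\mathrm{NP}$.

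### 1.1 Our Contribution

Write QP for deterministic quasi-polynomial time.

1. For increasing polynomial costs of degree five, approximating the optimal payoff within any constant is NP-hard. For some absolute $\gamma>0$, no quasi-polynomial-time algorithm achieves ratio $(\log n)^\gamma$ unless $\mathrm{NP}\subseteq\mathrm{QP}$ (Theorem 1).
2. The same bounds hold, with real or discrete actions, for quartic costs that include a fixed cost and share their leading coefficient. On nonzero actions, two agents' costs then differ by a polynomial of degree at most three. So the difference changes direction at most twice, whereas increasing differences makes it monotone.
3. For each fixed degree $d$, a deterministic polynomial-time algorithm achieves ratio $O((\log n)^{1-1/(d+6)})$ (Theorem 2).

The two exponents do not match. Our $\gamma$ depends on the constant in the parallel repetition theorem, and we do not compute it. The hard costs are not convex.

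### 1.2 Other Related Works

A change of variables, given in Section 2, turns the problem into unit-demand envy-free pricing with unlimited supply. Guruswami et al. [2] gave a logarithmic approximation and proved APX-hardness for that problem. Following Briest and Krysta [3] and Briest [4], Chalermsook et al. [5] ruled out ratio $\log^{1-\varepsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.

In the instances of [5], each buyer values an unbounded set of items equally. If these sets have at most $k$ items, an $O(k)$-approximation exists; see [6]. In our hard instances, each agent is interested in just two *intervals* of a line. Theorem 2 shows that the bound of [5] cannot extend to any fixed degree unless $\mathrm{NP}\subseteq\mathrm{QP}$.

Other works impose an order on the valuations. Günlük [7] studies Monge valuations. Chawla et al. [8] give an approximation scheme when all buyers rank the items alike. Van Lent, Golak and Grigoriev [9] give one for a class of linear valuations. Schottmüller [10] and Araujo, Parra and Vieira [11] characterize optimal contracts under limited failures of single crossing.

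We borrow several tools. Geometrically growing values with shrinking multiplicities are standard in pricing reductions [3, 4, 5]. Our gadget uses a form of the long code [12]. Discounting prices to protect incentives appears in [13]. Top-down rounding on a tree, conditioned on the path from the root, follows [14, 15]. The new steps are the nesting of the gadget on a line, its realization by polynomials, and the bound on histories that keeps our linear program small.

## 2 Problem Description

There are $n$ agents. Each chooses a reward $x\in X\cup\{0\}$. In the *real number action* problem (RNA), $X=(0,1]$. In the *discrete action* problem (DA), we take $X$ to be a finite subset of $(0,1]$. Agent $i$ has cost $c_i(x)\ge0$, with $c_i(0)=0$.

The principal announces payments $t(x)\ge0$. Each agent chooses an $x_i$ maximizing $t(x)-c_i(x)$, with ties resolved for the principal. As in [1], only contracts for which these choices exist are allowed. The principal's payoff is $\sum_i(x_i-t(x_i))$, and $\mathrm{OPT}$ is its supremum.

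Costs have *degree $d$* if each $c_i$ agrees on $X$ with a polynomial of degree at most $d$, given by its rational coefficients. A positive constant term represents a fixed cost of participating. Agents are listed individually, and logarithms are to base 2.

Define the *surplus* and the *price* of an action by
$$v_i(x)=x-c_i(x),\qquad p(x)=x-t(x).$$
Agent $i$ maximizes the utility $v_i(x)-p(x)$ and *contributes* $p(x_i)$ to the payoff. Her utility is nonnegative, so $p(x_i)\le v_i(x_i)$.

To *offer* finitely many actions at given positive prices, we pay $\max\{0,x-\text{price}\}$ for each of them and $0$ elsewhere. No agent then makes a negative contribution.

**Example 1.** Measure money in tenths. Actions $a$ and $b$ have rewards 5 and 6. Agent 1 has costs 1 and 2, and agent 2 has costs 6 and 5. Offering only $a$, at price 4, earns 4. To profit from agent 2, the principal must offer $b$ at a price of at most 1. Agent 1 can then secure utility 3, and the payoff is at most 2. So the principal can charge fully for $a$ only by leaving $b$ unused.

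## 3 Hardness

**Theorem 1.** *Consider any one of the following classes of instances.*

- *RNA, where every cost is an increasing polynomial of degree five with no constant term.*
- *RNA, where the costs on $X$ are positive increasing quartics with a common leading coefficient.*
- *DA, with costs as in the second class.*

*Approximating $\mathrm{OPT}$ within any constant factor is NP-hard. There is also an absolute constant $\gamma>0$ such that no deterministic quasi-polynomial-time algorithm approximates $\mathrm{OPT}$ within $(\log n)^\gamma$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

The idea is to replace action $b$ of Example 1 by an interval holding a smaller copy of the construction. This gives a tree with $T$ layers, and the principal profits at a node only by abandoning some of its subtrees. If a given formula is satisfiable, abandoning a $1/T$ fraction earns one unit, and she can do this in every layer. Otherwise, abandoning a $\delta$ fraction earns only $O(\delta+1/T)$ units.

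A *label cover* instance is a bipartite graph $(U,W,E)$ with a map $\pi_e:\mathbb Z_q\to\mathbb Z_q$ for each edge. Labels $\sigma_u,\tau_w\in\mathbb Z_q$ satisfy $e=(u,w)$ if $\pi_e(\sigma_u)=\tau_w$. We use the following consequence of the PCP theorem [16] and parallel repetition [17], applied to the regular formulas of [18].

**Fact 1.** *For every integer $T\ge2$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log T)}$ into a label cover instance with $q\le T^{O(1)}$, no isolated vertices, and equal degrees on $W$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $T^{-3}$ fraction of the edges.*

### 3.1 The Instance

**Sites.**

- A *left site* is a pair $(u,j)\in U\times\mathbb Z_q$.
- A *right site* is a pair $(w,g)$ with $w\in W$ and $g:\mathbb Z_q\to\{1,\dots,T\}$. There are $B=|W|T^q$ right sites.

Set
$$S=q|U|B,\qquad \eta=2^{-q-14}S^{-2},\qquad \lambda=\eta/T.$$
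Give the left sites distinct relative positions of the form $\frac18+\frac{j}{8S}$, where $1\le j\le S$. Give the right sites distinct relative positions of the form $\frac34+\frac{j}{8S}$, with $j$ in the same range.

**Intervals.**

- A *node* of depth $h\in\{0,\dots,T-1\}$ is a sequence $\nu$ of $h$ right sites. It has an interval $I_\nu$ of length $L_h=\lambda^{h+1}$. The root has the interval $[1-\lambda,1]$.
- Each $I_\nu$ contains a copy of every site, at its relative position. We identify the copy with that real number.
- The interval of the child $\nu b$ is centered at the right site $b$ of $\nu$.

The *well* of a site at depth $h$ is the closed interval of radius $L_h/(32S)$ around it. The wells of a node are pairwise disjoint and lie in its interval. The interval $I_{\nu b}$ lies in the well of $b$.

**Agents.** A *test* is a triple $(e,\sigma,g)$ with $e=(u,w)\in E$, $\sigma\in\mathbb Z_q$ and $g(\pi_e(\sigma))=1$. There are $Z=|E|qT^{q-1}$ tests.

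For each node $\nu$ of depth $h$, each *level* $\ell\in\{0,\dots,q-1\}$ and each test, create $2^{q-\ell}(B\lambda^4)^{-h}$ identical agents. This is an integer because $B$ divides $1/\lambda$. These agents have:

- the left site $a=(u,\sigma-\ell)$ of $\nu$;
- the right site $b=(w,g)$ of $\nu$;
- the *height* $V=2^\ell\eta L_h^4/8$.

The agents of one level at one node have total height $R_0B^{-h}$, where $R_0=Z2^q\eta\lambda^4/8$. This total is divided equally among the tests.

**Costs.** Let $\omega(x)=x$ for the first class, and $\omega(x)=1$ for the other two. For an agent with sites $a,b$ and height $V$, define on $X$
$$F(x)=\tfrac18(x-a)^2(x-b)^2,\qquad v(x)=\omega(x)\bigl(V-F(x)\bigr),\qquad c(x)=x-v(x).$$
For DA, let $X$ consist of the left sites of all nodes.

On $[0,1]$ we have $|v'|\le|V-F|+|F'|\le\frac18+\frac12$, so $c$ is increasing. If $\omega(x)=x$, then $c$ has degree five and no constant term. If $\omega=1$, then $c$ is a quartic with leading coefficient $1/8$ and constant term $F(0)-V>0$. Hence the instances belong to the stated classes.

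**Lemma 1.** *If $x\in X$ and an agent has $v(x)\ge0$, then $x$ lies in the well of one of her two sites.*

*Proof.* Let $L=L_h$. From $F(x)\le V$ we get $|x-a||x-b|\le L^2/(128S)$. Since $b-a\ge L/2$, one factor is at least $L/4$. The other is therefore at most $L/(32S)$. ∎

### 3.2 Satisfiable Formulas

**Lemma 2.** *If some labeling satisfies every edge, then $\mathrm{OPT}\ge TR_0/2$.*

*Proof.* Let the labels be $\sigma_u,\tau_w$. Call a right site $(w,g)$ *reserved* if $g(\tau_w)=1$. Call a node *open* if its sequence has no reserved site. There are $B^h(1-1/T)^h$ open nodes of depth $h$.

At each open node of depth $h$, offer every left site $a=(u,j)$ at price $\omega(a)2^\ell\eta L_h^4/8$, where $\ell=(\sigma_u-j)\bmod q$. Offer nothing else.

Consider an agent at an open node $\nu$ whose test has $\sigma=\sigma_u$. Her left site $a$ is priced at exactly $v(a)$. Her right site is reserved, because $g(\tau_w)=g(\pi_e(\sigma_u))=1$.

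Every offered action in $I_\nu$ is a left site of $\nu$ or lies in the interval of an open child. So $a$ is the only offered action in her two wells. By Lemma 1 and tie-breaking, she takes $a$ and contributes $\omega(a)V\ge(1-\lambda)V$.

Such agents account for a $1/q$ fraction of the tests at each of the $q$ levels. Their total height at $\nu$ is thus $R_0B^{-h}$. The payoff is at least
$$(1-\lambda)R_0\sum_{h=0}^{T-1}(1-1/T)^h\ge(1-\lambda)(1-1/\mathrm e)\,TR_0\ge TR_0/2.\qquad∎$$

### 3.3 Unsatisfiable Formulas

Throughout this subsection, no labeling satisfies more than a $T^{-3}$ fraction of the edges. For a set $D$ of right sites and a uniformly random $g$, define
$$\beta_{w,\tau}=\Pr_g[(w,g)\in D\mid g(\tau)=1],\qquad \varphi(u,\sigma)=\frac1{|E|}\sum_{e=(u,w)}\beta_{w,\pi_e(\sigma)}.$$

**Lemma 3.** *For every $D$, we have $\sum_u\max_\sigma\varphi(u,\sigma)\le |D|/B+1/T$.*

*Proof.* Let $\delta_w=\Pr_g[(w,g)\in D]$. The functions $\chi_\tau(g)=T\cdot\mathbf 1[g(\tau)=1]-1$ are orthogonal and have squared norm $T-1$. Also,
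$$\beta_{w,\tau}-\delta_w=\mathbb E_g\bigl[\mathbf 1[(w,g)\in D]\,\chi_\tau(g)\bigr].$$
Bessel's inequality gives $\sum_\tau(\beta_{w,\tau}-\delta_w)^2\le T$. We can therefore label $w$ at random so that each $\tau$ has probability at least $(\beta_{w,\tau}-\delta_w)^2/T$.

Give $u$ a label $\sigma_u$ maximizing $\varphi(u,\cdot)$. The expected fraction of satisfied edges is at most $T^{-3}$, so
$$\mathbb E_{e=(u,w)}\bigl[(\beta_{w,\pi_e(\sigma_u)}-\delta_w)^2\bigr]\le T^{-2}.$$
By Cauchy–Schwarz, $\sum_u\varphi(u,\sigma_u)\le\mathbb E_e[\delta_w]+1/T$. Finally, $\mathbb E_e[\delta_w]=|D|/B$ because the degrees on $W$ are equal. ∎

**Lemma 4.** *Every contract has payoff at most $33R_0$.*

*Proof.* Fix a contract. Call an agent *active* if her contribution is positive. It suffices to bound the contributions of active agents. An active agent has positive surplus, so by Lemma 1 she acts in one of her wells.

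Suppose an active agent $j$ takes action $x$. Then $p(x)\le v_j(x)\le V_j-F_j(x)$. Since $x\ge1-\lambda$, every agent $i$ has $v_i(x)\ge(1-\lambda)V_i-F_i(x)$. Agent $i$ has surplus at most $V_i$ and utility at least $v_i(x)-p(x)$. Hence
$$p(x_i)\le\lambda V_i+F_i(x)+V_j-F_j(x).\tag{1}$$

Call a node *idle* if neither it nor any descendant has an active agent. Fix a node $\nu$ of depth $h$, and write $L=L_h$. Let $D$ be the set of right sites $b$ for which $\nu b$ is idle. If $h=T-1$, let $D$ contain all right sites. Put $\delta_\nu=|D|/B$. We split the active agents of $\nu$ into two groups.

*Agents whose right site is outside $D$.* Let $i$ be such an agent, with right site $b$. Some active agent $j$ in the subtree of $\nu b$ takes an action $x\in I_{\nu b}$. Both $F_i(x)$ and $V_j$ are at most $\lambda^2L^4/8\le\lambda V_i$. By (1), agent $i$ contributes at most $3\lambda V_i$. This group contributes at most
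$$3\lambda qR_0B^{-h}\le R_0B^{-h}/T.\tag{2}$$

*Agents whose right site is in $D$.* For a site $s$ of $\nu$, let $\mu(s,\ell)$ be the fraction of tests whose level-$\ell$ agents have $s$ as a site and have their right site in $D$.

Consider the agents of this group who act in the well of $s$, if there are any. All of them have $s$ as a site. Let $j$ be one of lowest level $\ell^*$, let $x$ be her action, and let $i$ be any of them.

The distance from $x$ to any site on the side opposite to $s$ lies between $15L/32$ and $25L/32$. Thus $F_i(x)\le(25/15)^2F_j(x)\le3F_j(x)$. Also $F_j(x)\le V_j$ and $\lambda V_i\le\lambda2^qV_j\le V_j$. So (1) gives $p(x_i)\le4V_j$.

An agent of level $\ell\ge\ell^*$ in this well therefore contributes at most $4\cdot2^{\ell^*-\ell}$ times her height. Summing over $\ell$, the well yields at most $8R_0B^{-h}\max_\ell\mu(s,\ell)$.

Let $\Phi=\sum_u\max_\sigma\varphi(u,\sigma)$. We sum over the two kinds of sites.

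- For a left site $s=(u,j')$, we have $\mu(s,\ell)=\varphi(u,j'+\ell)/q$. The maxima over $\ell$ sum to $\Phi$.
- For a right site, $\mu(s,\ell)$ does not depend on $\ell$. These values sum to $\frac1q\sum_{u,\sigma}\varphi(u,\sigma)\le\Phi$.

The second group thus contributes at most $16\Phi R_0B^{-h}$. By (2) and Lemma 3, the active agents of $\nu$ contribute at most
$$(16\delta_\nu+17/T)\,R_0B^{-h}.\tag{3}$$

Let $\alpha_h$ be the fraction of depth-$h$ nodes that are not idle, and set $\alpha_T=0$. Children of idle nodes are idle. So the sum of $\delta_\nu B^{-h}$ over the non-idle nodes of depth $h$ equals $\alpha_h-\alpha_{h+1}$. Summing (3) over all non-idle nodes bounds the payoff by
$$R_0\sum_{h=0}^{T-1}\bigl(16(\alpha_h-\alpha_{h+1})+17/T\bigr)\le33R_0.\qquad∎$$

*Proof of Theorem 1.* Lemmas 2 and 4 give a gap of $T/66$. The number of agents is at most $2^{q+1}ZT\lambda^{-4T}$. Both $\log Z$ and $\log(1/\lambda)$ are $O((q+\log N)\log T)$. Each coefficient has $O(T\log(1/\lambda))$ bits.

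Hence there is an absolute constant $c$ such that $n$ and the construction time are at most $N^{T^c}$. For constant $T$ the reduction is polynomial, which proves the first claim.

For $T=\lceil\log N\rceil$ the reduction is quasi-polynomial, and $\log n\le T^{c+1}$. Put $\gamma=1/(c+2)$. Then $(\log n)^\gamma<T/66$ for large $N$, which proves the second claim. ∎

## 4 An Approximate Contract

We now show that the exponent in Theorem 1 must stay below 1. Say that an instance has *$k$ peaks* if, for every $i$ and every $\theta>0$, each of the sets $\{v_i>\theta\}$ and $\{v_i\ge\theta\}$ is a union of at most $k$ intervals of $X$.

Costs of degree $d$ give $k=\lfloor d/2\rfloor+1$. Indeed, consecutive intervals are separated by a local minimum of $v_i$, and a nonconstant polynomial of degree at most $d$ has at most $\lfloor d/2\rfloor$ local minima.

Fix $k$ and put $r=2k+2$. We first solve a labeling problem and then reduce the contract problem to it.

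### 4.1 Labeling Intervals

Points $1,\dots,m$ are to receive labels in $\{0,\dots,K\}$. A *request* consists of an integer $0\le\ell<K$ and intervals $J_0,J_1,\dots,J_k$. It is *met* if the smallest label in $J_0$ is at most $\ell$, and every label in $J_1\cup\dots\cup J_k$ is at least $\ell-1$. Let
$$\varepsilon_K=\exp\Bigl(-\frac{K}{2\log^2(K+1)}\Bigr).$$

**Lemma 5.** *Given a list of requests, we can compute a labeling with the following property, deterministically and in time polynomial in $m$, $2^K$ and the length of the list. If some labeling meets at least a fraction $\mu\ge8r\varepsilon_K$ of the list, then the computed labeling meets at least a fraction $(\mu/4)^r$.*

*Proof.* We place the points on a tree, discard unusual paths, and round a linear program.

*The tree.* Repeat the list $m2^K$ times. For each interval of each request, insert a private *marker* in the gap before its first point and another in the gap after its last point. Each request has $r$ markers.

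Pad the sequence of points and markers to the next power of two, $2^H$, and make it the leaf sequence of a complete binary tree. Then $H\ge K$, and at least a quarter of the leaves are markers. Markers and padding always have label $K$. An internal node has the minimum of its children's labels.

The *history* of a node lists the labels of the nodes on its path from the root, and of their siblings. The leaves strictly between two markers are partitioned by subtrees that hang off the markers' two paths. So the smallest label in an interval is the minimum of two numbers, each determined by the history of one marker.

Split each request into two *half-requests*, according to which of the two numbers for $J_0$ must be at most $\ell$. A request is met exactly when at least one of its halves is. Each half is a conjunction of conditions on the histories of its $r$ markers, one condition per marker.

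*Short histories.* The *length* of a non-root node is $\log(1+\Delta)$, where $\Delta\ge0$ is its label minus its parent's label. The length of a history is the total length of its non-root nodes. A history is *short* if its length is at most $3H$.

For a fixed node, the sum of $4^{-\text{length}}$ over all possible histories is at most
$$(K+1)\Bigl(\sum_{\Delta\ge0}(1+\Delta)^{-2}\Bigr)^{2H}\le(K+1)4^H.$$
So the node has at most $(K+1)4^{4H}$ short histories, which is polynomially many.

Now fix a labeling and walk from the root to a uniformly random leaf. Let $A$ be the total length of the visited nodes, and $A'$ that of their siblings. Labels never decrease along the walk, and $\log(1+\Delta)\le\Delta$ for integers $\Delta\ge0$. Hence $A\le K$.

The difference $A'-A$ is a martingale with $H$ steps, each of size at most $\log(K+1)$. By Azuma's inequality, $\Pr[A'-A>H]\le\varepsilon_K$. Outside this event, $A+A'\le2K+H\le3H$. So at most a fraction $\varepsilon_K$ of the leaves have long histories. Since markers are private, at most a fraction $4r\varepsilon_K$ of the requests have such a marker.

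Consequently, the labeling in the hypothesis meets at least a fraction $(\mu-4r\varepsilon_K)/2\ge\mu/4$ of the half-requests with all their markers' histories short.

*The linear program.* A *state* is a node together with a possible short history. A *move* from an internal state chooses labels for the two children whose minimum is the node's label. A child with no point below it must receive $K$. The two resulting histories have the same length.

Use nonnegative variables $z_s$ for states and $z_e$ for moves, subject to these constraints:

- The variables of the root states sum to 1.
- The variables of the moves from an internal state $s$ sum to $z_s$.
- If a move $e$ produces a state $s'$, then $z_{s'}=z_e$.

For each half-request, add nonnegative variables $f_s\le z_s$ and $f_e\le z_e$ at the nodes on the paths to its markers, subject to these constraints:

- At a marker, $f_s=0$ if the history violates that marker's condition.
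- At an internal node, $f_s\le\sum_{e\text{ from }s}f_e$.
- If $e$ produces long histories, then $f_e=0$. Otherwise $f_e\le f_{s'}$ for each resulting state $s'$ on these paths.

The value of a half-request is the sum of its $f_s$ over the root states. Maximize the average value. The labeling above gives an integral solution of value at least $\mu/4$.

*Rounding.* Choose a root state $s$ with probability $z_s$. At an internal state $s$, choose move $e$ with probability $z_e/z_s$, and continue independently in the two children. On reaching a long history, give every point below that node the node's label.

Fix a half-request. Let $s$ be a state with $z_s>0$ whose subtree contains $r_s\ge1$ of its markers. Let $Q_s$ be the probability, starting from $s$, that all these markers receive short histories satisfying their conditions. We claim that $Q_s\ge(f_s/z_s)^{r_s}$.

This is immediate at a leaf. At an internal node, induction and independence give the first inequality below, and Jensen's inequality gives the second:
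$$Q_s\ge\sum_{e:\,z_e>0}\frac{z_e}{z_s}\Bigl(\frac{f_e}{z_e}\Bigr)^{r_s}\ge\Bigl(\frac{f_s}{z_s}\Bigr)^{r_s}.$$
Apply Jensen's inequality over the root states and then over the half-requests. The expected fraction of half-requests met with short histories is at least $(\mu/4)^r$.

The probabilities $Q_s$ can be computed exactly from the leaves upward, also after some moves have been fixed. So the method of conditional expectations finds a labeling at least this good. The fraction of requests it meets is at least the fraction of half-requests it meets. ∎

### 4.2 From Labels to Payments

Ignore agents whose surplus is never positive. If none remain, then $\mathrm{OPT}=0$. For each remaining agent, let $Y_i$ be the power of two with $Y_i/2<\max_xv_i(x)\le Y_i$. Let $Y=\sum_iY_i$, so that $\mathrm{OPT}\le Y$.

We keep the contract of Xiao et al. [1] as one candidate. Order the agents so that $Y_1\ge Y_2\ge\cdots$. Under $t(x)=\max\{0,x-Y_j/2\}$, each of the first $j$ agents contributes $Y_j/2$, and nobody contributes a negative amount. The $j$ maximizing $jY_j$ therefore earns at least
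$$\frac{Y}{2(1+\ln n)}.\tag{4}$$

The second candidate is for instances in which $\mathrm{OPT}$ is close to $Y$. Put $C=\lceil(\log n)^{1/(2k+4)}\rceil$. Call agent $i$ *large* if $Y_i\ge Y/(4Cn)$. Her *scales* are the powers of two $P$ with $Y_i/(8C)\le P\le Y_i$. She has at most $M=1+\log(8C)$ scales.

An *option* is a triple $(i,P,\theta)$, where $i$ is large, $P$ is one of her scales, and $\theta\in[P/2,Y_i]$ is a multiple of $P/4$. A *tagging* assigns to each of finitely many actions a scale of some large agent. It *realizes* $(i,P,\theta)$ if both of the following hold:

- (a) Some action with $v_i(x)>\theta$ has a tag of at most $P$.
- (b) Every action with a tag below $P/2$ has $v_i(x)<\theta-P/4$.

**Lemma 6.**

1. *Offer each tagged action at one eighth of its tag. If an option of agent $i$ is realized, she contributes at least $Y_i/(128C)$.*
2. *Suppose a contract has payoff $R\ge Y/C$. Then some tagging realizes options of distinct agents whose scales sum to at least $R/4$.*

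*Proof.* For the first part, (a) gives agent $i$ utility above $\theta-P/8>0$. She therefore takes an offered action whose surplus exceeds $\theta-P/8$. By (b), its tag is at least $P/2$. She contributes at least $P/16\ge Y_i/(128C)$.

For the second part, call an agent *good* if she is large and contributes at least $Y_i/(4C)$. The other agents contribute at most $Y/(2C)\le R/2$ in total. Tag each action taken by a good agent with its price rounded down to a power of two.

Fix a good agent $i$, and let $P$ be the tag of $x_i$. Then $P$ is one of her scales, and $P>p(x_i)/2$. Let $\theta$ be the largest multiple of $P/4$ strictly below $v_i(x_i)$. Since $P\le v_i(x_i)\le Y_i$, the triple $(i,P,\theta)$ is an option, and (a) holds.

An action $x$ with a tag below $P/2$ has $p(x)<P/2$. Agent $i$ weakly prefers $x_i$ to $x$, so
$$v_i(x)\le v_i(x_i)-p(x_i)+p(x)<v_i(x_i)-P/2\le\theta-P/4.$$
Thus (b) holds. The good agents contribute at least $R/2$, so these scales sum to at least $R/4$. ∎

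For DA, every action is a *candidate point*. For RNA with polynomial costs, cut $(0,1)$ at the roots of $v_i-\theta$ and $v_i-\theta+P/4$, for all options. None of these polynomials vanishes identically, because $v_i(x)\le x$. Choose one rational candidate point in each resulting open interval. These points, and the numbers $Y_i$, can be computed in polynomial time by real root isolation [19].

Any tagged action can be moved to the candidate point of an interval whose closure contains it. If two actions collide, keep the smaller tag. The inequalities on $v_i$ in (a) and (b) are strict, so they survive the move. Hence Lemma 6(2) also holds for taggings of candidate points.

Let $P_0$ be the smallest scale, and put $K=1+\lceil\log(32C^2n)\rceil$. Every scale has the form $2^\ell P_0$ with $0\le\ell<K$. Let label $\ell<K$ stand for the tag $2^\ell P_0$, and let label $K$ stand for no tag. The proof of Lemma 6(1) applies to all these tags.

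For each option $(i,2^\ell P_0,\theta)$ and each maximal interval $J_0$ of candidate points with $v_i>\theta$, create $2^\ell$ copies of a request with parameter $\ell$. Its intervals $J_1,\dots,J_k$ cover exactly the candidate points with $v_i\ge\theta-P/4$, with repetitions if needed. An option is realized exactly when one of its requests is met. The algorithm is as follows.

> 1. Compute the contract that attains (4).
> 2. Build the candidate points and requests, and apply Lemma 5.
> 3. Form a second contract by offering each point of label $\ell<K$ at price $2^\ell P_0/8$.
> 4. Return the second contract if its payoff exceeds the guarantee $\max_j jY_j/2$ of the first. Otherwise return the first.

**Theorem 2.** *For every fixed $k$, this deterministic polynomial-time algorithm has ratio $O((\log n)^{1-1/(2k+4)})$ on DA instances with $k$ peaks. For every fixed $d$, it has ratio $O((\log n)^{1-1/(d+6)})$ on RNA instances with costs of degree $d$.*

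*Proof.* The numbers of points and requests are polynomial, and so is $2^K$. The running time follows from Lemma 5.

By (4), we may assume that $n$ exceeds a constant depending on $k$. Fix any contract, with payoff $R$. If $R<Y/C$, then (4) is at least $RC/(2(1+\ln n))$, which suffices.

Suppose $R\ge Y/C$. Give every request weight $P_0$, and let $\Gamma$ be the total weight. At scale $P$, agent $i$ has at most $4Y_i/P$ options, and the requests of each option weigh at most $kP$. So her requests weigh at most $4kMY_i$ in total, and $\Gamma\le4kMY$.

By Lemma 6(2), some labeling meets at least a fraction
$$\mu=\frac{R}{4\Gamma}\ge\frac1{16kMC}$$
of the requests. Since $K\ge\log n$ and $\varepsilon_K$ decays faster than every power of $K$, we have $\mu\ge8r\varepsilon_K$. Lemma 5 then meets requests of total weight at least
$$\Gamma(\mu/4)^r=\frac R{16}(\mu/4)^{r-1}\ge\frac{R}{16(64kMC)^{r-1}}.$$

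By Lemma 6(1), an agent with a met request contributes at least $Y_i/(128C)$. This is at least a $1/(512kMC)$ fraction of the weight of all her requests. The second contract therefore earns at least $R/O((MC)^r)$. As $M=O(1+\log C)$,
$$(MC)^r=O(C^{2k+3})=O\bigl((\log n)^{1-1/(2k+4)}\bigr).$$
Taking the supremum over $R$ gives the stated ratio. For costs of degree $d$, take $k=\lfloor d/2\rfloor+1$, so that $2k+4\le d+6$. ∎
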